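# Bayesian Analysis of Exponential Random Graph Models Is Computationally Hard Even with Model-Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popular Bayesian algorithms for the exponential random graph model (ERGM) start a short Markov chain at the observed network, which is itself an exact draw from the model. We show that neither this nor any other use of the data gives a general efficient algorithm. Assuming injective one-way functions exist, the standard three-parameter ERGM with edge, covariate and shared partner terms can have a strongly log-concave, asymptotically normal posterior, while no polynomial-time procedure can distinguish any two parameter values. Posterior sampling on model-generated data is also NP-hard. Under an exponential-time analogue of that hardness assumption, it is intractable for one fixed ERGM without covariates. For autologistic models we find a sharp threshold. Below total interaction strength one, the posterior can be sampled in polynomial time. Above it, pseudolikelihood can be arbitrarily inefficient and yet asymptotically optimal among all polynomial-time estimators.

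**MSC2020 subject classifications:** Primary 62F15; secondary 68Q17, 62F12.

**Keywords:** intractable normalizing constant, inner Markov chain, one-way function, pseudolikelihood, statistical–computational gap.

## 1 Introduction

An exponential random graph model (ERGM) for an undirected network $y$ on $N$ actors has likelihood

$$p(y|\theta)=\frac{e^{\theta^TS(y)}}{Z(\theta)},\qquad Z(\theta)=\sum_{\tilde y}e^{\theta^TS(\tilde y)},\tag{1.1}$$

where $S(y)\in\mathbb R^p$ may depend on known covariates. Under a uniform prior, the posterior is a log-concave density in a few dimensions. The only obstacle to sampling from it is the sum $Z(\theta)$.

The algorithms of Møller et al. (2006) and Murray et al. (2006) remove $Z(\theta)$ at the price of exact draws from (1.1). Liang (2010), Caimo and Friel (2011) and Alquier et al. (2016) replace these draws by a finite inner Markov chain; see Haran et al. (2026) for a review. Zhang and Liang (2024) go further. They start the inner chain at the observed network and state that, if the Fisher information is of order $N^\kappa$, noisy Langevin dynamics converges to the posterior whatever the length of that chain.

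There is a serious reason to hope for such a result. Simulating a model may be hard, but the statistician is handed one exact draw and needs $Z(\theta)$ only near the parameter that produced it. Pseudolikelihood (Besag, 1975) exploits this: it can be root-$N$ consistent at low temperature (Chatterjee, 2007), and efficient in some dense models (Deb, 2025). One may therefore ask whether a well-specified, statistically regular ERGM always has a tractable posterior.

The known negative results fall into two groups, and neither answers this question. The first group concerns simulation. Local chains for ERGMs can mix exponentially slowly (Bhamidi et al., 2011), and sampling a network or approximating $Z(\theta)$ is hard in the worst case (Bannister et al., 2014). Computational thresholds for Ising models are known for sampling (Galanis et al., 2024) and for learning to generate new samples (Risteski and Vuong, 2026). Inference on $\theta$, however, does not require new samples.

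The second group concerns inference. Bresler et al. (2014) and Montanari (2015) show that recovering a high-dimensional parameter from the sufficient statistics alone is hard, in models where estimation from the full data is easy. Bogdanov et al. (2008) treat models with hidden variables, and Bezáková et al. (2020) treat identity testing against an unknown graphical model. To our knowledge, no earlier lower bound covers a fully observed, regular model of this kind with a fixed number of unknown parameters.

This paper answers the question in the negative, in three ways.

1. In the standard edge, covariate and shared partner model, the data can determine $\theta$ at a polynomial rate while revealing nothing about it to any efficient algorithm (Theorem 3.1).
2. Posterior sampling remains hard under worst-case assumptions, even for a single ERGM without covariates (Theorem 3.2).
3. With bounded interactions, hardness begins exactly at the Dobrushin threshold. In the hard models, we identify the best variance attainable in polynomial time (Theorem 4.1).

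Section 2 formulates the problem. Section 3 gives the results for ERGMs, and Section 4 those for autologistic models. Section 5 concludes. All proofs are in Appendix A.

## 2 Posterior Sampling with Model-Generated Data

### 2.1 The Computational Problem

Throughout, $\Theta$ is a fixed compact box with rational corners and nonempty interior, and the prior is uniform on $\Theta$. A *sampler* is a randomized algorithm that receives the covariates $x$ and the whole network $Y$, runs in time polynomial in $N$, and returns a parameter with law $\mathcal A(\cdot|x,Y)$. Its error is

$$\operatorname{err}(\mathcal A,x)=\mathbb E\,\big\|\mathcal A(\cdot|x,Y)-\pi(\cdot|x,Y)\big\|_{TV},\qquad \theta\sim\pi,\quad Y\sim p(\cdot|\theta).\tag{2.1}$$

Thus the model and the prior are both correct, and the sampler needs to work only on average over the data.

### 2.2 Regular Models

We call a sequence of models *regular* if, for some positive constants $c_0,c_1,\kappa$,

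$$c_0N^\kappa I\preceq\nabla^2\log Z(\theta)\preceq c_1N^\kappa I\qquad\text{for all }\theta\in\Theta.\tag{2.2}$$

This is condition (A.1) of Zhang and Liang (2024), and in our setting it implies their (A.2) and (A.3). Two of our constructions satisfy the stronger condition

$$\nabla^2\log Z(\theta)=N^\kappa\{\Sigma+o(1)\}\quad\text{uniformly on }\Theta,\qquad\Sigma\succ0.\tag{2.3}$$

Under (2.3), the maximum likelihood estimator (MLE) satisfies, at every interior $\theta$,

$$N^{\kappa/2}(\hat\theta_{ML}-\theta)\Rightarrow\mathcal N(0,\Sigma^{-1}),\qquad \big\|\pi(\cdot|x,Y)-\mathcal N(\hat\theta_{ML},N^{-\kappa}\Sigma^{-1})\big\|_{TV}\xrightarrow{p}0.\tag{2.4}$$

See Lemma A.1.

## 3 Complexity Analysis

We use the following hypotheses, one at a time.

- **(C.1)** There is an injective polynomial-time function that polynomial-size circuits invert on a random input with only negligible probability.
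- **(C.2)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- **(C.3)** Some language over a one-letter alphabet is in NP but not in BPP.

Hypothesis (C.1) is standard in cryptography (Goldreich, 2001). By the translation argument of Book (1974), (C.3) is equivalent to $\mathrm{NE}\not\subseteq\mathrm{BPE}$, the exponential-time form of (C.2).

Fix $\tau\ge0$ with $e^\tau$ rational, for example $\tau=\log2$. Put $r=1-e^{-\tau}$ and $w_k=1+r+\dots+r^{k-1}$, with $w_0=0$. Let $k_{ij}(y)$ be the number of common neighbors of $i$ and $j$. We consider (1.1) with

$$S(y)=\Big(\sum_{i<j}y_{ij},\ \sum_{i<j}x_{ij}y_{ij},\ \sum_{i<j}y_{ij}w_{k_{ij}(y)}\Big)^T,\tag{3.1}$$

where the dyadic covariates are integers with $|x_{ij}|\le N^2$. The third component is the geometrically weighted edgewise shared partner (GWESP) statistic (Snijders et al., 2006). We assume that, for some rational $\lambda>0$,

$$(1+r)\theta_3<\lambda\theta_2<2\theta_3\qquad\text{for all }\theta\in\Theta.\tag{3.2}$$

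Every parameter with positive covariate and transitivity effects is interior to such a box.

**Theorem 3.1.** *Assume (C.1). There are $\kappa>0$, $\Sigma\succ0$ and a randomized polynomial-time algorithm generating covariates $x$ for model (3.1) with the following properties.*

*(i) Condition (2.3) holds uniformly over all possible outputs $x$. Hence (2.4) holds.*

*(ii) Given $x$, let $Y_1,\dots,Y_m$ be independent draws from $p(\cdot|\theta)$, where $m\le N^\kappa$. For every sequence $T_N$ of tests computed by polynomial-size circuits,*

$$\sup_{\theta,\theta'\in\Theta}\big|\mathbb P_\theta\{T_N(x,Y_1,\dots,Y_m)=1\}-\mathbb P_{\theta'}\{T_N(x,Y_1,\dots,Y_m)=1\}\big|\to0,$$

*where the probabilities include the draw of $x$.*

*(iii) If $\theta\sim\pi$, every polynomial-time estimator satisfies, for each $\varepsilon>0$,*

$$\mathbb P(\|\hat\theta-\theta\|_\infty\le\varepsilon)\le(2\varepsilon)^3/\operatorname{vol}(\Theta)+o(1).\tag{3.3}$$

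*Every sampler has $\mathbb E_x\operatorname{err}(\mathcal A,x)\to1$, and its expected 2-Wasserstein distance from the posterior is bounded away from zero.*

**Remark 3.1.** The bound (3.3) is attained by a guess that ignores the data. The mechanism is as follows. The network encodes many independent binary variables. The log-odds of each is a linear function of $\theta$ plus the log-ratio of the numbers of ways to encode its two values. These numbers are determined by $x$, so the likelihood accounts for them. They are cryptographically concealed, so an efficient algorithm faces an unknown offset that is confounded with $\theta$. The use of cryptography to separate statistical from computational sample complexity appears in Decatur et al. (1999).

**Remark 3.2.** Theorem 3.1 of Zhang and Liang (2024) would give a polynomial-time sampler with vanishing 2-Wasserstein error for these models. It therefore cannot hold under their conditions (A.1)–(A.3) alone, and some assumption on the inner chain is needed. This observation does not depend on (C.1). In our models, changing any one dyad of a typical network multiplies its probability by at most $e^{-c\sqrt N}$, for all $\theta\in\Theta$. With high probability an inner chain of polynomial length does not move, and the estimated gradient is zero.

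The next theorem uses worst-case hypotheses, and its second part dispenses with covariates.

**Theorem 3.2.** *Fix $0<\varepsilon<1/6$.*

*(i) There are $c_0,c_1,\kappa>0$ for which the following are equivalent: (a) some sampler for model (3.1) has error at most $\varepsilon$ for all large $N$ and all $x$ satisfying (2.2); (b) hypothesis (C.2) is false.*

*(ii) Assume (C.3). There is a statistic $S$, equal to a fixed integer combination of finitely many subgraph counts, and a sequence of network sizes along which the one-parameter ERGM with $\Theta=[1,2]$ is regular but no sampler has error at most $\varepsilon$ for all large sizes.*

The subgraphs in (ii) may be disconnected and may contain isolated vertices.

**Remark 3.3.** Part (i) shows that a complexity hypothesis is unavoidable. Part (ii) cannot hold against arbitrary polynomial-size circuits, since without covariates a circuit for size $N$ can store a table of $\log Z$.

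## 4 Autologistic Models with Bounded Interactions

The constructions of Section 3 have large change statistics. We now turn to the classical setting in which all conditional probabilities are bounded away from zero and one, and the information is proportional to the number of observed variables. For $\sigma\in\{-1,1\}^N$, let

$$p(\sigma|\theta)\propto\exp\Big\{\theta\sum_i\sigma_i+\sum_ib_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big\},\qquad |b_i|\le1,\quad\max_i\sum_j|J_{ij}|\le D.\tag{4.1}$$

Here $x=(b,J)$ is known and $J$ is symmetric. Only the scalar $\theta$ is unknown. Write $\hat\theta_{PL}$ for the maximum pseudolikelihood estimator.

**Theorem 4.1.** *(i) If $D<1$, there is a sampler whose error tends to zero uniformly over all models (4.1).*

*(ii) Assume (C.1), and let $D>1$ and $R>2$. There are an interval $\Theta$, constants $V_0>0$ and $V_1\ge RV_0$, and a randomized polynomial-time algorithm generating models (4.1) for $N=8^s$, $s\to\infty$, with the following properties. Condition (2.3) holds with $\kappa=1$ and $\Sigma=1/V_0$. At every interior $\theta$,*

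$$\sqrt N(\hat\theta_{ML}-\theta)\Rightarrow\mathcal N(0,V_0),\qquad\sqrt N(\hat\theta_{PL}-\theta)\Rightarrow\mathcal N(0,V_1).$$

*If $\theta\sim\pi$, every polynomial-time estimator satisfies, for each $t>0$,*

$$\limsup_N\ \mathbb P(\sqrt N|\hat\theta-\theta|\le t)\le\mathbb P(|\mathcal N(0,V_1)|\le t).\tag{4.2}$$

*Every sampler satisfies*

$$\liminf_N\ \mathbb E_x\operatorname{err}(\mathcal A,x)\ge\|\mathcal N(0,2V_0)-\mathcal N(0,V_1)\|_{TV}.\tag{4.3}$$

**Remark 4.1.** Part (i) is a standard consequence of rapid mixing, included to show that the threshold is sharp. The right side of (4.3) tends to one as $R\to\infty$. So the best error that can be guaranteed over the class (4.1) jumps from zero to one as $D$ crosses one.

**Remark 4.2.** Pseudolikelihood attains (4.2) with equality. In these models it is asymptotically optimal among polynomial-time estimators, although its variance exceeds the Cramér–Rao bound by a factor of at least $R$. No polynomial amount of further simulation recovers any part of this loss.

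## 5 Conclusion

Correct specification, low dimension, strong log-concavity and access to an exact draw do not together make an ERGM posterior tractable. They do not even guarantee an efficiently computable consistent estimator. A guarantee for algorithms with short inner chains must use further structure of the model.

The hard instances here are constructed, and the results say nothing against any particular data analysis. We leave open the case $D=1$, models of bounded degree, and whether Theorem 3.1(ii) holds for every polynomial number of networks.

## Appendix A: Proofs of the Theorems

Below, $c$ and $C$ denote positive constants. Algorithms compute real numbers to polynomially many digits, and the resulting errors are absorbed in those displayed.

### A.1 Preliminary Lemmas

**Lemma A.1.** *Condition (2.3) implies (2.4).*

*Proof.* Let $\Delta=N^{-\kappa/2}(S-\mathbb E_\theta S)$. Taylor's formula for $\log Z$ gives $\log\mathbb E_\theta e^{h^T\Delta}\to h^T\Sigma h/2$, so $\Delta\Rightarrow\mathcal N(0,\Sigma)$. The log-likelihood ratio at $\theta+N^{-\kappa/2}h\in\Theta$ equals $h^T\Delta-h^T\{\Sigma+o(1)\}h/2$, uniformly in $h$. Its maximizer is $\Sigma^{-1}\Delta+o_p(1)$, and dominated convergence gives the posterior limit. ∎

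We use the following commitment scheme (Goldreich and Levin, 1989; Goldreich, 2001, Section 4.4.1). Let $f$ be as in (C.1). A *commitment* to a bit $b$ is

$$(f(s),\,s',\,\langle s,s'\rangle\oplus b),$$

where $s,s'$ are independent and uniform in $\{0,1\}^n$ and the inner product is modulo two. The string $s$ is its *opening*. The opening is unique and can be checked in polynomial time. Without it, polynomial-size circuits distinguish commitments to 0 and to 1 with only negligible advantage.

Take a set $I$ of *slots*, a set of *states*, and an integer $P$, all of size polynomial in $n$. For each slot $i$ and state $u$, fix an integer $h_i(u)\in[h_{\min},P]$, where $h_{\min}\ge1$.

A *key* contains, for each pair $(i,u)$, a list of $P$ independent commitments. A uniformly random set of $h_i(u)$ of them commit to 1, and the others commit to 0. A *witness* for a state vector $\mathbf u=(u_i)$ consists, for each $i$, of a position in list $(i,u_i)$ and an opening of that commitment to 1. There are exactly $\prod_ih_i(u_i)$ witnesses for $\mathbf u$.

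**Lemma A.2.** *Assume (C.1) and $m(m-1)|I|/h_{\min}\to0$. Fix state vectors $\mathbf u^1,\dots,\mathbf u^m$. Draw a key, and then an independent uniform witness for each vector. Polynomial-size circuits distinguish the result with advantage $o(1)$ from a law that depends on $\mathbf u^1,\dots,\mathbf u^m$ but not on $h$. This holds uniformly in $h$ and the state vectors.*

*Proof.* Define the reference law as follows. In each list, assign distinct uniformly random positions to the witnesses that use the list. Commit to 1 at these positions and to 0 elsewhere, and reveal the openings at these positions.

In the real experiment, two witnesses share a position with probability at most $m(m-1)|I|/h_{\min}$. Given that they do not, the revealed positions have the reference law, by symmetry. Now condition also on the positions and on all committed bits. The two laws then differ only in the bits inside polynomially many independent unopened commitments. Change these one at a time. Each change has a negligible effect on a polynomial-size circuit. The bound is uniform because the worst $h$ and state vectors can be built into the circuit. ∎

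An *exact cover* of a set system is a subfamily containing every element exactly once. For a subfamily with indicator vector $\xi$, let $k_e(\xi)=\sum_{A\ni e}\xi_A$.

**Lemma A.3.** *From a Boolean circuit of fan-in two, one can construct in polynomial time a system of nonempty sets, of linear size, whose exact covers correspond bijectively to the accepted inputs. All exact covers have the same cardinality. For each wire $v$ there are sets $A_{v,0}$ and $A_{v,1}$, and $A_{v,b}$ is chosen exactly when $v$ carries $b$.*

*Proof.* Regard acceptance as a one-wire gate that allows only the value 1. Besides the sets $A_{v,b}$, take a set $A_{g,\alpha}$ for each gate $g$ and each allowed assignment $\alpha$ to its wires. There are three kinds of elements:

- one for each wire $v$, lying in $A_{v,0}$ and $A_{v,1}$;
- one for each gate $g$, lying in every $A_{g,\alpha}$;
- one for each triple $(g,v,b)$ with $v$ a wire of $g$, lying in $A_{v,b}$ and in those $A_{g,\alpha}$ with $\alpha(v)=1-b$.

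The first two kinds force one value per wire and one assignment per gate. The third kind forces these choices to agree. ∎

### A.2 Embedding a Circuit in the ERGM

Put

$$B=\begin{pmatrix}1&0&0\\0&1&0\\e^\tau&0&2\end{pmatrix}.$$

**Lemma A.4.** *Let $N$ be large. Take a circuit of size at most $N^{1/5}$ that accepts some input and has three disjoint sets of marked wires. For an accepted input $z$, let $t_a(z)$ count the wires of type $a\in\{1,2,3\}$ carrying 1. There are covariates $x$ and an injective map $z\mapsto y(z)$, both computable in polynomial time, such that*

$$S(y(z))=S^0+Bt(z)+O(e^{-c\sqrt N})\tag{A.1}$$

*with $S^0$ independent of $z$. For every $\theta\in\Theta$, all other networks have total probability at most $e^{-c\sqrt N}$.*

*Proof.* Apply Lemma A.3. For each wire $v$ of type 1, add a new element to $A_{v,0}$, and add the singleton of that element as a new set. The singleton is chosen exactly when $v$ carries 1. Hence the cover corresponding to $z$ has a constant plus $t_1(z)$ sets. Let $K=O(N^{1/5})$ bound the numbers of sets and elements. Choose an integer $L\asymp\sqrt N$ such that $\lambda L$ is an integer.

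*The construction.* Take a central actor $o$, an actor $v_A$ for each set $A$, and a group of $L$ actors for each element $e$. Define a network $y^0$ by joining each actor in the group of $e$ to $o$ and to every $v_A$ with $e\in A$. For each wire $v$ of type 3, add one actor joined to $o$ and to $v_{A_{v,1}}$. Leave the remaining actors isolated. The network $y^0$ is bipartite.

Call the dyads $\{o,v_A\}$ *free*, and set

$$x_{ov_A}=-\lambda L|A|+\mathbf 1\{A=A_{v,1}\text{ for some wire }v\text{ of type }2\}.$$

On every other dyad, set $x_{ij}=C_1N(2y^0_{ij}-1)$, with $C_1$ a large integer.

*Dyads that are not free.* Changing one dyad changes the GWESP statistic by at most $2N+e^\tau$. By (3.2), $\theta_2$ is positive and bounded away from zero. So for large $C_1$, restoring a non-free dyad to its value in $y^0$ increases $\theta^TS$ by at least $N$. Networks that disagree with $y^0$ on such a dyad therefore have total probability at most $(1+e^{-N})^{N^2}-1$.

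*Free dyads.* The remaining networks are indexed by $\xi_A=y_{ov_A}$. An edge from $o$ to the group of $e$ has $k_e(\xi)$ shared partners. An edge from $v_A$ to a group has $\xi_A$ shared partners. The extra actor of a type 3 wire $v$ contributes $2\xi_{A_{v,1}}$ through its two edges. A free edge, if present, has at least $L$ shared partners and contributes $e^\tau+O(r^L)$. Thus

$$\theta^TS=\text{const}+L\sum_eg_\theta(k_e(\xi))+O(K),\qquad g_\theta(k)=\theta_3(w_k+k)-\lambda\theta_2k.$$

By (3.2), $g_\theta(1)-g_\theta(0)=2\theta_3-\lambda\theta_2\ge c$, and for $k\ge1$,

$$g_\theta(k+1)-g_\theta(k)\le(1+r)\theta_3-\lambda\theta_2\le-c.$$

So the vectors $\xi$ that are not exact covers have total weight at most $2^Ke^{CK-cL}$ times the weight of any exact cover.

Let $y(z)$ be the network given by the cover of $z$. There $k_e=1$ for all $e$. Up to constants, the three statistics are then $t_1$, $t_2$ and $e^\tau t_1+2t_3+O(Kr^L)$. This is (A.1). ∎

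Since $S$ is polynomially bounded, Lemma A.4 has two consequences, each with error $O(e^{-c\sqrt N})$. In total variation, $Y=y(z)$, where $z$ is an accepted input drawn with probability proportional to $\exp\{(B^T\theta)^Tt(z)\}$. Under this law of $z$,

$$\nabla^2\log Z(\theta)=B\operatorname{Cov}(t)B^T+O(e^{-c\sqrt N}).\tag{A.2}$$

### A.3 Proof of Theorem 3.1

Let $n=\lfloor N^\kappa\rfloor$ and $\Lambda=\lfloor\log n\rfloor$. Draw $\delta$ uniformly from $[-\Lambda,\Lambda]^3$. Use binary slots $(a,i)$, where $a\in\{1,2,3\}$ and $i$ is an integer with $|i|\le2n\Lambda$. Set

$$h_{a,i}(0)=n^8,\qquad h_{a,i}(1)=\lceil n^8e^{\delta_a-i/n}\rceil.$$

These numbers lie in $[n^5,n^{11}]$. Draw a key with $P=n^{11}$.

Consider the circuit that has the key built in and accepts a state vector $\mathbf u$ together with a witness for it. Mark the wire carrying $u_{a,i}$ with type $a$. The circuit has size polynomial in $n$, which is at most $N^{1/5}$ if $\kappa$ is small. Let $x$ be given by Lemma A.4.

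Up to the exponentially small error of that lemma, the network is distributed as follows. The states $u_{a,i}$ are independent Bernoulli variables with log-odds

$$\omega_a-i/n+O(n^{-5}),\qquad\omega=B^T\theta+\delta.\tag{A.3}$$

Given the states, the witness is uniform.

*Part (i).* Let $\ell(s)=e^s/(1+e^s)$. Since $|\omega_a|\le\Lambda+C$, a Riemann sum gives

$$\operatorname{Var}(t_a)=\sum_{|i|\le2n\Lambda}\ell'(\omega_a-i/n)+o(1)=n\{1+o(1)\},$$

uniformly in $\theta$ and $\delta$. The $t_a$ are independent, so (A.2) yields (2.3) with $\Sigma=BB^T$.

*Part (ii).* There are $O(n\log n)$ slots, $m\le n$, and $h_{\min}=n^5$. Hence Lemma A.2 applies. Also, dropping the error term in (A.3) changes the joint law of the $m$ state vectors by $o(1)$.

The covariates and networks are polynomial-time functions of the key, the states and the witnesses. Given $\delta$, the states are independent of the key. Condition on $\delta$ and the states, and replace the key and witnesses by the reference law of Lemma A.2. The law of the states depends on $(\theta,\delta)$ only through $\omega$. Therefore, uniformly in $\theta$,

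$$\mathbb P_\theta(T_N=1)=\mathbb E\,q_N(B^T\theta+\delta)+o(1)$$

for some function $q_N$ with values in $[0,1]$ that does not depend on $\theta$. A bounded translation changes the law of $\delta$ by $O(1/\Lambda)$ in total variation. This proves (ii).

*Part (iii).* Fix $\theta^0\in\Theta$. For each $\theta$, the event $\|\hat\theta-\theta\|_\infty\le\varepsilon$ is decided by a circuit whose size is bounded by one fixed polynomial. Applying (ii) along the worst sequence of values of $\theta$ gives, uniformly in $\theta$,

$$\mathbb P_\theta(\|\hat\theta-\theta\|_\infty\le\varepsilon)\le\mathbb P_{\theta^0}(\|\hat\theta-\theta\|_\infty\le\varepsilon)+o(1).$$

Integrating over $\theta$ gives (3.3).

Now let $\hat\theta$ be the output of a sampler, and let $\tilde\theta$ be a true posterior draw. By (i), $\mathbb E\|\tilde\theta-\theta\|\to0$. Comparing the probabilities that $\hat\theta$ and $\tilde\theta$ fall within $\varepsilon$ of $\theta$ gives

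$$\mathbb E_x\operatorname{err}(\mathcal A,x)\ge1-(2\varepsilon)^3/\operatorname{vol}(\Theta)-o(1)$$

for every $\varepsilon>0$. The expected 2-Wasserstein distance is at least $\mathbb E\|\hat\theta-\theta\|-\mathbb E\|\tilde\theta-\theta\|$, which is bounded away from zero by (3.3). ∎

### A.4 Proof of Theorem 3.2(i)

Suppose first that $\mathrm{NP}\subseteq\mathrm{BPP}$. Stockmeyer (1983) showed that any #P function can be approximated within a factor $1+1/\mathrm{poly}$ in randomized polynomial time with an NP oracle. After scaling and rounding the weights in (1.1) to integers, we can therefore approximate $Z$ within a factor $1+1/N$ at all points of a grid of mesh $N^{-5}$. Since $\|S\|=O(N^4)$, the log-posterior varies by $o(1)$ on each cell. This gives a sampler with vanishing error.

Conversely, suppose that a sampler with error at most $\varepsilon$ exists. We use it to decide satisfiability. As in Bezáková et al. (2020), the reduction simulates only an easy part of the model distribution.

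*The model.* Let $\varphi$ be a formula of size at most $n$, with $\#\varphi$ satisfying assignments. Let $i\in\{0,\dots,n\}$, and let $a$ be a large integer constant. Consider a circuit accepting the triples $(j,k,w)$ such that

$$0\le j\le n^2,\qquad0\le k<2^{a(n^4-j^2)},\qquad\begin{cases}0\le w<2^i,&j\text{ even},\\ w\text{ satisfies }\varphi,&j\text{ odd}.\end{cases}\tag{A.4}$$

The circuit writes $nj$ in unary on the wires of type 2. It also has $n^2$ unconstrained input bits of type 1 and $n^2$ of type 3. Apply Lemma A.4 with $N=n^d$, for a large constant $d$.

The three components of $t$ are independent, and $t_2=nj$ with

$$\mathbb P_\theta(j)\propto\rho^{\,j\bmod2}\,2^{-a(j-u)^2},\qquad\rho=\frac{\#\varphi}{2^i},\qquad u=\frac{n\theta_2}{2a\log2},\tag{A.5}$$

where $0^0=1$. Given the parity of $j$, its variance is at least $c$ and its second moment about $u$ is at most $C$. Hence $c\le\operatorname{Var}(j)\le C$ for every $\rho\ge0$. The variances of $t_1$ and $t_3$ are of order $n^2$. By (A.2), condition (2.2) holds with $\kappa=2/d$ and with constants independent of $\varphi$ and $i$.

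Under the prior, $u$ is uniform on an interval of length of order $n$. It is independent of $(\theta_1,\theta_3)$, which govern the unconstrained bits. Fix $\eta>0$ with $3\varepsilon+5\eta<1/2$. If $a$ is large, (A.5) shows that the following hold with probability at least $1-\eta-o(1)$:

- when $\rho=0$, $j$ is the even integer nearest to $u$;
- when $1\le\rho\le2$, $j$ is the integer nearest to $u$.

Indeed, unless $u$ is within $a^{-1/2}$ of a tie, the other values of $j$ have total relative weight $O(e^{-c\sqrt a})$.

*The test.* Draw $\theta$ from the prior, and let $j$ be the even integer nearest to $u$. Draw $k$ and $w$ uniformly subject to (A.4), and draw the unconstrained bits from their model law. No satisfying assignment is needed for this. Let $Q$ be the law of the resulting network. Run the sampler on it, compute $\hat u$ from the output as in (A.5), and consider the event $F=\{|\hat u-j|\le1/2\}$.

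Suppose $\varphi$ is unsatisfiable. Then $\rho=0$ for every $i$, and $Q$ is within $\eta+o(1)$ of the prior predictive law. Under the true joint law, $|u-j|\le1/2$ has probability at most $1/2+o(1)$, because $j$ is even. By (2.1),

$$\mathbb P_Q(F)\le1/2+\varepsilon+\eta+o(1).$$

Suppose $\varphi$ is satisfiable, and choose $i$ with $1\le\rho<2$. Under the prior predictive law, $F$ fails with probability at most $\varepsilon+\eta+o(1)$. This law is within $\eta+o(1)$ of the law $Q'$ in which $j$ is the integer nearest to $u$. Given an even $j$, the laws $Q$ and $Q'$ agree. Away from the ends of its range, each even $j$ is twice as likely under $Q$ as under $Q'$. Therefore

$$\mathbb P_Q(F)\ge1-2(\varepsilon+2\eta)-o(1).$$

The two bounds are separated by a positive constant. Estimating $\mathbb P_Q(F)$ by repetition for each $i$ decides satisfiability in randomized polynomial time. ∎

### A.5 Proof of Theorem 3.2(ii)

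We realize (A.4) without covariates by letting the network size carry the input. Encoding computations by finite structures in this way goes back to Jones and Selman (1974). It was applied to probabilistic inference and model counting by Jaeger (2000) and Beame et al. (2015).

*The machine.* Let $\mathcal L$ be the language in (C.3). Take a one-tape nondeterministic polynomial-time machine that acts as follows on input $1^n$. It decodes $n$ into a pair $(n',i)$ by Cantor's pairing function. Its accepting computations correspond bijectively to the triples (A.4), with certificates for $1^{n'}\in\mathcal L$ in place of satisfying assignments. It finishes with $nj$ marks on its tape.

For some constant $d$ and all $n\ge2$, these computations are described by $T\times T$ tableaux with $T=n^d$. The rows are successive configurations, and the final configuration is repeated. Validity is expressed by finitely many rules on adjacent cells and on the boundary.

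Represent a tableau by binary relations on a set of $T$ points: a linear order, its successor relation, its first and last points (as diagonal relations), and one relation for each cell symbol. The requirements can all be written in the form

$$\text{for all }\bar v\text{ satisfying }\psi(\bar v),\text{ there is exactly one }\bar z\text{ satisfying }\psi'(\bar v,\bar z),\tag{A.6}$$

where $\psi,\psi'$ are quantifier-free and $\bar z$ may be empty. For example, one requires that a successor of $v$ exceeds $v$, that nothing lies between them, and that $v$ has exactly one successor whenever some point exceeds $v$. The rules on the first row force it to be the initial configuration for some input $1^n$ with $n\ge2$.

*The network.* Number the relations $2,\dots,q$. Fix a graph $H$ with at least $q+1$ vertices, no nontrivial automorphism, and every vertex in a 5-clique. The complement of a tree with three long legs of different lengths will do. Choose distinct vertices $a_0,\dots,a_q$ of $H$.

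The network of a tableau consists of $H$ and parts $P_0,\dots,P_q$, each of size $T$. Its other edges are as follows.

- The vertices of $P_b$ are joined to $a_b$.
- A perfect matching identifies $P_0$ with each other part.
- For $b\ge2$, the edges between $P_1$ and $P_b$ represent relation $b$.

The graph outside $H$ is 3-colorable, and each of its vertices has one neighbor in $H$. So none of them lies in a 5-clique, and $H$ has exactly one induced embedding. The network therefore determines the parts, the order and the tableau, and it has no nontrivial automorphism. Each tableau thus corresponds to exactly $N!$ labeled networks, where

$$N=|H|+(q+1)n^d.\tag{A.7}$$

*The statistic.* Consider finite sums of functions $\sum_{\bar v\in[N]^k}g(\bar v)$, where $g$ is integer-valued and depends only on the equalities and adjacencies among the entries of $\bar v$. They are closed under products and include $N$. Expanding $g$ as a polynomial in the adjacency indicators shows that each is a fixed integer combination of subgraph counts.

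Given an embedding of $H$, both the shape of the network and the tableau rules are conditions of the form (A.6), after matched copies of the variables are added. Define $W(y)$ as the sum of three terms:

- $(\text{number of induced embeddings of }H-1)^2$;
- the sum, over these embeddings and over the conditions (A.6), of $\sum_{\bar v}\mathbf 1_\psi\big(\sum_{\bar z}\mathbf 1_{\psi'}-1\big)^2$;
- the sum over these embeddings of $(|P_0|-\nu^d)^2$, where $\nu$ counts the input symbols in the first row.

Then $W$ belongs to the above class and takes nonnegative integer values. For $N$ as in (A.7), it vanishes exactly on the networks of accepting tableaux for input $1^n$.

Let $s(y)$ be the function in this class that counts the marks in the last row. It satisfies $0\le s(y)\le N^k$ for all $y$, for some fixed $k\ge1$. Put

$$S=s-N^{k+3}W.$$

For $\theta\in[1,2]$, networks with $W\ne0$ have total probability at most $2^{N^2}e^{-N^3}$. On the others, $S=nj$ and $j$ has the law (A.5), with $\theta$ in place of $\theta_2$. So the model is regular along (A.7).

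A uniform network with a given even $j$ can be generated by drawing $k$ and $w$, running the machine, and permuting the actors at random. Apply the test of Section A.4 for every $i$ up to the certificate length for $1^{n'}$. A sampler with error at most $\varepsilon$ would then put $\mathcal L$ in BPP, contrary to (C.3). ∎

### A.6 Proof of Theorem 4.1

*Part (i).* Changing $\sigma_j$ changes the conditional law of $\sigma_i$ by at most $|J_{ij}|$ in total variation. If $D<1$, the random-scan Gibbs sampler therefore contracts expected Hamming distance by a factor $1-(1-D)/N$, for every $\theta$. So $(\log Z)'(\theta)=\mathbb E_\theta\sum_i\sigma_i$ can be estimated within $1/N$ on a grid of mesh $N^{-3}$ in polynomial time. Since $0\le(\log Z)''\le N^2$, integration gives $\log Z$ up to a constant and a uniform $o(1)$ error. This suffices to sample the posterior.

*Part (ii).* Fix a rational $\beta\in(1,D)$. Let $\mu>0$ solve $\mu=\tanh(\beta\mu)$, and define $\chi>0$ by

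$$1/\chi=1/(1-\mu^2)-\beta.$$

Choose a rational $\gamma\in(0,D-\beta)$ so small that $V_0=\gamma$ and $V_1=\gamma+1/\chi$ satisfy $V_1\ge RV_0$. Take $\Theta\subset[-\gamma\mu/2,\gamma\mu/2]$.

We store bits in the signs of mean-field blocks, a familiar device in hardness proofs for Ising models (see, e.g., Galanis et al., 2024). A *block* of $L$ spins with mean $\bar\sigma$ has reference law proportional to $\exp(\beta L\bar\sigma^2/2)$. Write its sum as $\pm\mu L+g$, where $\pm$ is the sign of $\bar\sigma$. Call the block *good* if $|g|\le L^{3/5}$. By Stirling's formula, a block is good except with probability $e^{-cL^{1/5}}$, and each good value of its sum has probability

$$\{1+O(L^{-1/5})\}(2\pi\chi L)^{-1/2}\exp\{-g^2/(2\chi L)\}.\tag{A.8}$$

**Step 1: Construction.** Take $2s$ *large* blocks of sizes $L_a=2^aN^{1/3}$, $0\le a<2s$. They contain all but $N^{1/3}$ of the spins. Their signs $\epsilon_a$ are the binary digits of an integer $j$. Put

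$$\zeta=\mu N^{-1/2}\sum_a\epsilon_aL_a=2\mu N^{-1/6}j+\text{const},\qquad G=N^{-1/2}\sum_ag_a,\qquad M=\zeta+G.$$

Then $N^{-1/2}\sum_i\sigma_i=M+O(N^{-1/6})$.

Let $p_0=\lceil N^{1/6}\sqrt{\log N}\rceil$, $q_0=\lceil\log N\rceil$ and $\Lambda=\mu p_0/(\pi N^{1/6})$, so that $\Lambda\asymp\sqrt{\log N}$. Let $n$ be the integer part of a small positive power of $N$. Draw $\phi$ uniformly from $[0,2\pi]$. Generate a key with one slot, list length $n^2$, and multiplicities

$$h(u)=\big\lceil n\exp\{\Lambda^{5/4}\cos(2\pi u/q_0+\phi)\}\big\rceil,\qquad0\le u<q_0.$$

For the state $u(j)=\lfloor q_0(j\bmod p_0)/p_0\rfloor$, we have, uniformly in $j$,

$$h(u(j))=\{1+o(1)\}\,ne^{F(\zeta)},\qquad F(\zeta)=\Lambda^{5/4}\cos(\zeta/\Lambda+\phi'),\tag{A.9}$$

where $\phi'$ is again uniform modulo $2\pi$.

Apply Lemma A.3 to the circuit that accepts $j$ together with a witness for $u(j)$. By the choice of $n$, we may assume that the number $K$ of sets satisfies $n\le K\le N^{1/100}$. If wire $v$ carries digit $a$ of $j$, assign large block $a$ to the set $A_{v,1}$. Divide the remaining $N^{1/3}$ spins nearly equally into *small* blocks, one for each other set. All blocks have size at least $N^{0.32}$.

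Put $\hat\xi_A=(1+\bar\sigma_A/\mu)/2$. The model has log-weight

$$\theta\sum_i\sigma_i-\frac\gamma{2N}\Big(\sum_i\sigma_i\Big)^2+\frac\beta2\sum_AL_A\bar\sigma_A^2-2K\sum_e\{k_e(\hat\xi)-1\}^2.\tag{A.10}$$

The last term is a quadratic polynomial in the block means, with coefficients of total absolute value $O(K^4)$. For a spin in a block of size $L$, it contributes $O(K^4/L)=o(1)$ to $|b_i|+\sum_j|J_{ij}|$. So (A.10) has the form (4.1), with row sums at most $\beta+\gamma+o(1)<D$.

**Step 2: Gaussian approximation.** Put $\vartheta=\sqrt N\theta$ and $\zeta_0=\vartheta/\gamma$. Relative to independent blocks with their reference laws, the model has density proportional to

$$\exp\Big[-\frac\gamma2\Big(N^{-1/2}\sum_i\sigma_i-\zeta_0\Big)^2-2K\sum_e\{k_e(\hat\xi)-1\}^2\Big]\le1.$$

When all blocks are good, replacing $\hat\xi$ by the indicators $\xi$ of positive signs changes the exponent by $O(K^4N^{-1/8})=o(1)$. The displayed weight has mean at least $c2^{-K}$, as one sees by retaining a single exact cover with $|\zeta-\zeta_0|\le1$ and using (A.8). Consequently, outside an event of model probability $e^{-N^c}$:

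- all blocks are good;
- their signs form an exact cover;
- $|M-\zeta_0|\le N^{1/10}$.

On the remaining event, sum over the witnesses and the small blocks. By (A.8) and (A.9), the weight of $(\zeta,(g_a))$ is, up to a uniform factor $1+o(1)$, proportional to

$$\exp\Big\{F(\zeta)-\frac\gamma2(M-\zeta_0)^2-\sum_a\frac{g_a^2}{2\chi L_a}\Big\}.\tag{A.11}$$

Up to the same factor, given the large blocks, the witness is uniform and the small blocks have their reference laws conditioned on their signs.

Attach to each lattice point a cell of side $2\mu N^{-1/6}$ in $\zeta$ and side 2 in each $g_a$. The exponent in (A.11) varies by $o(1)$ on each retained cell. Since $|F|=o(\log N)$, the integral of (A.11) outside these cells is negligible. So the lattice law is within $o(1)$ of a discretization of the continuous law (A.11). The variance of $M$ is also preserved up to a factor $1+o(1)$.

Let $\delta=F'(\zeta_0)$, so that $|\delta|\le\Lambda^{1/4}$. Replace $F$ in the continuous law by its tangent at $\zeta_0$. Because $\zeta=M-G$, the variables $M$ and $G$ become independent, with

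$$M\sim\mathcal N\big((\vartheta+\delta)/\gamma,\ 1/\gamma\big),\qquad G\sim\mathcal N(-\chi\delta,\ \chi).\tag{A.12}$$

Here we have dropped a factor $1-N^{-2/3}$ multiplying $\chi$, at a cost of $o(1)$ in total variation. In this Gaussian model, $(M,G)$ is sufficient for $(\vartheta,\delta)$.

The error $E$ of the tangent approximation satisfies $|E|\le\Lambda^{-3/4}(\zeta-\zeta_0)^2/2$. Under (A.12), $\zeta-\zeta_0$ is Gaussian with bounded variance and mean $O(\Lambda^{1/4})$. Hence

$$\mathbb E\big[\{1+(M-\mathbb EM)^2\}\,|e^E-1|\big]\to0.$$

The replacement therefore costs $o(1)$ in total variation and in the variance of $M$, uniformly in $\theta$ and $\phi$. In particular, $\operatorname{Var}_\theta(\sum_i\sigma_i)=N\{1/\gamma+o(1)\}$. This is (2.3), and Lemma A.1 gives the limit of the MLE.

**Step 3: Pseudolikelihood.** For a trial value $\theta'$, put $v=\theta'-\gamma N^{-1}\sum_i\sigma_i$. The local field at a spin of block $A$ is $v+\beta\bar\sigma_A+O(K^4/L_A)$. Suppose all blocks are good and $|v|\le N^{-1/3}$. Taylor expansion in the large blocks shows that the pseudolikelihood score is

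$$\sum_AL_A\{\bar\sigma_A-\tanh(v+\beta\bar\sigma_A)\}+O(K^5)=(1-\mu^2)\big(\sqrt N\,G/\chi-Nv\big)+O(N^{1/3}).$$

The score is decreasing in $v$, and $G=O(N^{1/10})$, so its root lies in this range. It follows that

$$\sqrt N\hat\theta_{PL}=\gamma M+G/\chi+o_p(1).$$

By (A.12), $\Delta=\gamma M+G/\chi-\vartheta$ has law $\mathcal N(0,V_1)$, whatever the value of $\delta$. This gives the limit of $\hat\theta_{PL}$.

**Step 4: The lower bound.** Fix a polynomial-time estimator. Use the approximation of Step 2, and condition on $\theta$, $\phi$ and the large blocks. The model and the small blocks can be generated efficiently from the key and the witness. By Lemma A.2 with $m=1$, we may replace the key and witness by a law depending only on $u(j)$. This changes $\mathbb P(\sqrt N|\hat\theta-\theta|\le t)$ by $o(1)$.

The estimator is now a randomized function of the large blocks, with randomization independent of $(\theta,\phi)$. By Step 2 and sufficiency, it is enough to bound the success probability of an arbitrary randomized estimator of $\vartheta$ in the Gaussian location model (A.12).

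In that model, $\vartheta$ is uniform on an interval of length of order $\sqrt N$. Since $\phi'$ is uniform,

$$\delta=-\Lambda^{1/4}\sin(\zeta_0/\Lambda+\phi')$$

is independent of $\vartheta$. It is $\Lambda^{1/4}$ times a variable with a fixed density. So any fixed translation changes the prior law of the mean of $(M,G)$ by $o(1)$ in total variation.

Conditioning on the Gaussian noise now shows that the joint law of the noise and the observation $(M,G)$ is within $o(1)$ of a product law. The variable $\Delta$ is a function of the noise, and $\sqrt N\hat\theta-\vartheta$ equals $\Delta$ plus a randomized function of the observation. An independent shift cannot increase the probability that a centered normal variable lies in $[-t,t]$. This proves (4.2).

Finally, by (2.4), a true posterior draw $\tilde\theta$ satisfies $\sqrt N(\tilde\theta-\theta)\Rightarrow\mathcal N(0,2V_0)$. Apply (4.2) to the output of a sampler and maximize the difference of the two probabilities over $t$. This gives (4.3). ∎

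## References

Alquier, P., Friel, N., Everitt, R., and Boland, A. (2016). "Noisy Monte Carlo: Convergence of Markov chains with approximate transition kernels." *Statistics and Computing*, 26: 29–47.

Bannister, M. J., Devanny, W. E., and Eppstein, D. (2014). "ERGMs are hard." arXiv:1412.1787.

Beame, P., Van den Broeck, G., Gribkoff, E., and Suciu, D. (2015). "Symmetric weighted first-order model counting." In *Proceedings of PODS*.

Besag, J. (1975). "Statistical analysis of non-lattice data." *The Statistician*, 24: 179–195.

Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. (2020). "Lower bounds for testing graphical models: Colorings and antiferromagnetic Ising models." *Journal of Machine Learning Research*, 21.

Bhamidi, S., Bresler, G., and Sly, A. (2011). "Mixing time of exponential random graphs." *Annals of Applied Probability*, 21: 2146–2170.

Bogdanov, A., Mossel, E., and Vadhan, S. (2008). "The complexity of distinguishing Markov random fields." In *Proceedings of APPROX/RANDOM*.

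Book, R. V. (1974). "Tally languages and complexity classes." *Information and Control*, 26: 186–193.

Bresler, G., Gamarnik, D., and Shah, D. (2014). "Hardness of parameter estimation in graphical models." In *Advances in Neural Information Processing Systems 27*.

Caimo, A. and Friel, N. (2011). "Bayesian inference for exponential random graph models." *Social Networks*, 33: 41–55.

Chatterjee, S. (2007). "Estimation in spin glasses: A first step." *Annals of Statistics*, 35: 1931–1946.

Deb, N. (2025). "Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields." arXiv:2510.04972.

Decatur, S., Goldreich, O., and Ron, D. (1999). "Computational sample complexity." *SIAM Journal on Computing*, 29: 854–879.

Galanis, A., Kalavasis, A., and Kandiros, A. V. (2024). "On sampling from Ising models with spectral constraints." In *Proceedings of APPROX/RANDOM*.

Goldreich, O. (2001). *Foundations of Cryptography: Basic Tools*. Cambridge University Press.

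Goldreich, O. and Levin, L. A. (1989). "A hard-core predicate for all one-way functions." In *Proceedings of STOC*, 25–32.

Haran, M., Kang, B., and Park, J. (2026). "Algorithms for models with intractable normalizing functions." arXiv:2603.17460.

Jaeger, M. (2000). "On the complexity of inference about probabilistic relational models." *Artificial Intelligence*, 117: 297–308.

Jones, N. D. and Selman, A. L. (1974). "Turing machines and the spectra of first-order formulas." *Journal of Symbolic Logic*, 39: 139–150.

Liang, F. (2010). "A double Metropolis–Hastings sampler for spatial models with intractable normalizing constants." *Journal of Statistical Computation and Simulation*, 80: 1007–1022.

Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. (2006). "An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants." *Biometrika*, 93: 451–458.

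Montanari, A. (2015). "Computational implications of reducing data to sufficient statistics." *Electronic Journal of Statistics*, 9: 2370–2390.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006). "MCMC for doubly-intractable distributions." In *Proceedings of UAI*, 359–366.

Risteski, A. and Vuong, T.-D. (2026). "A computational phase transition for learning-to-sample from Ising models." arXiv:2605.24752.

Snijders, T. A. B., Pattison, P. E., Robins, G. L., and Handcock, M. S. (2006). "New specifications for exponential random graph models." *Sociological Methodology*, 36: 99–153.

Stockmeyer, L. (1983). "The complexity of approximate counting." In *Proceedings of STOC*, 118–126.

Zhang, Q. and Liang, F. (2024). "Bayesian analysis of exponential random graph models using stochastic gradient Markov chain Monte Carlo." *Bayesian Analysis*, 19: 595–621.
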